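# A Preconditioned Three-Term Conjugate Gradient Method of Nearly Optimal Complexity for Smoothed Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonconvex finite minimax problems smoothed by the exponential penalty function with parameter $t$. The objective is assumed to be bounded below, and the gradients of its components to be bounded and Lipschitz continuous near a level set, with known constants. A preconditioned three-term conjugate gradient method is given that uses only gradients of the smoothed function. For $\varepsilon\le t$, it reduces this gradient to norm $\varepsilon$ in $O((\varepsilon^{-2}+\varepsilon^{-5/3}t^{-1/2})\log(1/\varepsilon))$ evaluations, storing $O(\varepsilon^{-2/3})$ vectors. For the tolerance $\varepsilon=\gamma t$ in the convergence theorem of Hao, Du and Chen, the cost is $O(t^{-13/6}\log(1/t))$, against $O(t^{-5/2})$ for accelerated methods. For $\varepsilon\le t\le\varepsilon^{2/3}$, the bound is shown to be optimal up to the logarithm among deterministic methods that use component values and smoothed gradients, when the numbers of variables and components are unrestricted.

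**Key Words:** finite minimax problem; exponential penalty function; three-term conjugate gradient method; preconditioning; worst-case complexity

## 1. Introduction

Minimizing the largest of several smooth functions is a basic nonsmooth problem, which arises in design, approximation and constrained optimization. It is written as

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{i=1,\dots,m}f_i(x),\tag{1.1}$$

where the $f_i$ are continuously differentiable and need not be convex.

A standard approach [2–4] replaces $F$ by the exponential penalty function

$$\tilde F(x,t)=t\log\sum_{i=1}^m e^{f_i(x)/t},\qquad t>0.\tag{1.2}$$

It satisfies $F\le\tilde F\le F+t\log m$ and is nondecreasing in $t$. Its gradient in $x$ is

$$\nabla\tilde F(x,t)=\sum_i\lambda_i(x)\nabla f_i(x),\qquad \lambda_i(x)=e^{(f_i(x)-\tilde F(x,t))/t}.$$

This is one weighted sum, which can be computed without forming the $m$ separate gradients. We measure cost by the number of its evaluations.

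Hao, Du and Chen [1] applied a three-term conjugate gradient method to (1.2), reducing $t$ whenever

$$\|\nabla\tilde F(x,t)\|<\gamma t.\tag{1.3}$$

Their main result [1, Theorem 2.2] is $\liminf_k\|\nabla\tilde F(x_{k+1},t_k)\|=0$, with no rate. Zhao [5] recently gave a preconditioned three-term method for hyperbolic smoothing. It uses all component gradients, and its bound for reaching gradient norm $\varepsilon$ is of order $\varepsilon^{-2}$ divided by the smoothing parameter.

The best published bounds known to us for smoothed gradients come from acceleration. The function $\tilde F(\cdot,t)$ is weakly convex uniformly in $t$, and its gradient is $O(1/t)$-Lipschitz. The accelerated proximal point method [6] therefore needs $O(\varepsilon^{-2}t^{-1/2})$ evaluations, and Kong and Monteiro [7] obtain the corresponding bound for primal-dual stationarity in min-max problems. For (1.3) this is $O(t^{-5/2})$. If all $m$ gradients are supplied at unit cost, $O(\varepsilon^{-2})$ calls suffice for approximate stationarity of (1.1) [8, 9], but that is a stronger oracle.

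We lower the exponent $5/2$ to $13/6$ and prove that no smaller exponent is possible for deterministic methods. The gain comes from two properties of (1.2):

- The part of the Hessian that grows like $1/t$ has trace $O(1/t)$, so it is large in few directions.
- The weights $\lambda_i$ change slowly along our iterates, so these directions can be learned once and then tracked.

Several ingredients are borrowed. The direction is the three-term Fletcher–Reeves direction of Zhang, Zhou and Li [10], and the use of gradients orthogonal to their accumulated sum goes back to Nemirovski and Yudin [11]. Rank-one preconditioner updates governed by a determinant potential are due to Dunagan and Harvey [12], and Vladu [13] used them for a changing Hessian. Karmarkar, O'Carroll and Sidford [14] reuse a learned low-rank model in matrix games. Local stability of the Hessian of (1.2) is exploited in [15]. Our damping resembles the global Newton method [16], and the lower bound builds on the chain construction of [17].

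Section 2 presents the method and proves the upper bounds. Section 3 constructs a test problem that gives the lower bound. Section 4 contains concluding remarks.

## 2. Preconditioned three-term conjugate gradient method

We first treat a fixed $t$ and then let $t$ tend to zero. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. The letter $c$ denotes positive absolute constants, which may change from line to line.

### 2.1. The method for a fixed smoothing parameter

Fix a starting point $x^0$ and $t_0>0$. We make the following assumptions.

**(A1)** $F$ is bounded below. We put $\Delta=\tilde F(x^0,t_0)-\inf F$.

**(A2)** Constants $G,L>0$ with $G^2\ge Lt_0$ are known such that, on every ball of radius $t_0/G$ centered in $\{x:F(x)\le\tilde F(x^0,t_0)\}$, each $\nabla f_i$ is bounded by $G$ and is $L$-Lipschitz.

Such constants exist whenever this level set is bounded and the $\nabla f_i$ are locally Lipschitz.

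Let $0<t\le t_0$ and $0<\varepsilon<G$, and write $f=\tilde F(\cdot,t)$. Define

$$\nu=512\Big(L+\frac{G\varepsilon}{t}\Big),\quad \mu=\max\Big\{\nu,\frac{(G^2\varepsilon)^{2/3}}{t}\Big\},\quad Q=\Big(\frac G\varepsilon\Big)^{2/3},\quad M=\lceil20Q\rceil .$$

These choices give

$$Q>1,\qquad \frac{G^2}{t\mu}\le Q,\qquad 1\le\frac\mu\nu\le\sqrt Q.\tag{2.1}$$

The method runs in cycles. A cycle starts at a point $x$ with $\|\nabla f(x)\|>\varepsilon$ and works with

$$\varphi(w)=f(w)-b^T(w-x)+\frac\nu2\|w-x\|^2,\qquad b=\Big(1-\frac{\varepsilon}{\|\nabla f(x)\|}\Big)\nabla f(x).\tag{2.2}$$

Thus $\|\nabla\varphi(x)\|=\varepsilon$. For the iterates $w_k$ of the cycle, put $g_k=\nabla\varphi(w_k)$. Set $d_0=-g_0$, $\theta_0=0$, and for $k\ge1$,

$$d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}+\theta_kg_k,\qquad \theta_k=-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.\tag{2.3}$$

As in [1], $g_k^Td_k=-\|g_k\|^2$. In place of a line search, we approximately minimize

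$$\psi_k(w)=\varphi(w)+\frac\mu2\|\Pi_k(w-w_k)\|^2,\qquad \Pi_k=I-\frac{d_kd_k^T}{\|d_k\|^2}.\tag{2.4}$$

Motion along $d_k$ is free, while motion across it is penalized. The search uses a positive definite matrix $W$, which is carried over between searches and between cycles.

**Procedure S** (search for a function $\psi$ from a point $w$)

*Step 0.* Set $h=\nabla\psi(w)$.

*Step 1.* If $\|h\|\le\varepsilon/32$, return $w$.

*Step 2.* Make a trial: compute
$$\alpha=\min\Big\{\frac1{512},\frac{2\varepsilon}{\nu\|Wh\|}\Big\},\qquad s=-\alpha Wh,\qquad y=\nabla\psi(w+s)-h.$$

*Step 3.* Apply the first case that holds.

- (a) If $y^TWy>256\,s^Ty$, replace $W$ by $W-\dfrac{Wyy^TW}{s^Ty+y^TWy}$.
- (b) If $-\alpha h^Ts>256\,s^Ty$, replace $W$ by $W+\dfrac{ss^T}{s^Ty}$.
- (c) Otherwise replace $w$ by $w+s$ and $h$ by $h+y$.

*Step 4.* If $M$ updates of type (a) or (b) have been made since $W$ was initialized or last reset, reset $W=(\nu+\mu)^{-1}I$. Go to Step 1.

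**Algorithm 2.1**

*Step 0.* Take $x$ with $f(x)\le\tilde F(x^0,t_0)$, and set $W=(\nu+\mu)^{-1}I$.

*Step 1.* If $\|\nabla f(x)\|\le\varepsilon$, return $x$. Otherwise define $\varphi$ by (2.2), and set $w_0=x$, $k=0$.

*Step 2.* If $\|g_k\|\le\varepsilon/4$, replace $x$ by $w_k$ and go to Step 1.

*Step 3.* Compute $d_k$ by (2.3) and $\omega_k=(1-\theta_k)/\|g_k\|^2$. If $\varepsilon\|d_k\|\ge12\|g_k\|^2$, replace $x$ by $\sum_{j\le k}\omega_jw_j/\sum_{j\le k}\omega_j$ and go to Step 1.

*Step 4.* Obtain $w_{k+1}$ by applying Procedure S to $\psi_k$ from $w_k$. Increase $k$ by one and go to Step 2.

In Lemmas 2.1–2.3, (A1) and (A2) hold, and $x$ is the starting point of a cycle with $f(x)\le\tilde F(x^0,t_0)$. Lemma 2.4 shows that every cycle starts at such a point. Define

$$C(x)=\frac1t\Big(\sum_i\lambda_i(x)\nabla f_i(x)\nabla f_i(x)^T-\nabla f(x)\nabla f(x)^T\Big),\qquad H_x=\nu I+C(x).$$

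Then $C(x)\succeq0$ and $\operatorname{tr}C(x)\le G^2/t$. Let $\mathcal B$ be the closed ball with center $x$ and radius $\rho=6\varepsilon/\nu$, and let $S=\{w\in\mathcal B:\varphi(w)\le\varphi(x)\}$.

**Lemma 2.1.**

(i) For $w,w'\in\mathcal B$, there is a symmetric matrix $\bar H$ with $\nabla\varphi(w')-\nabla\varphi(w)=\bar H(w'-w)$ and $\frac12H_x\preceq\bar H\preceq2H_x$. In particular, $\varphi$ is convex on $\mathcal B$, and $S$ is convex.

(ii) For $w\in S$ and $u=w-x$,
$$\|u\|\le\frac{4\varepsilon}\nu,\qquad u^TC(x)u\le\frac{16\varepsilon^2}\nu,\qquad \varphi(x)-\varphi(w)\le\frac{\varepsilon^2}\nu .$$

(iii) For $w\in S$, $\ \|\nabla\varphi(w)-\nabla\varphi(x)-H_x(w-x)\|\le\varepsilon/16$.

(iv) For $w\in S$, $\ \|C(w)-C(x)\|_*\le20G^2\varepsilon\,\nu^{-1/2}t^{-3/2}$.

*Proof.* We have $G\rho/t\le6/512$. If each $f_i(x)$ is changed by at most $G\rho$, each weight changes by a factor between $1/1.03$ and $1.03$. Since $\operatorname{Var}_\lambda(X)=\min_z\sum_i\lambda_i(X_i-z)^2$, the same bounds apply to every weighted variance.

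(i) First suppose that the $f_i$ are $C^2$. For $w\in\mathcal B$ and a unit vector $v$, write $\nabla f_i(w)^Tv=X_i+Y_i$, where $X_i=\nabla f_i(x)^Tv$ and $|Y_i|\le L\rho$. Then

$$v^T\nabla^2f(w)v=\sum_i\lambda_i(w)\,v^T\nabla^2f_i(w)v+\frac1t\operatorname{Var}_{\lambda(w)}(X+Y).$$

We use the inequalities
$$\tfrac23\operatorname{Var}X-2\operatorname{Var}Y\le\operatorname{Var}(X+Y)\le\tfrac32\operatorname{Var}X+3\operatorname{Var}Y$$
and $L^2\rho^2/t\le L(G\rho/t)^2\le L/3$. They give
$$\tfrac12C(x)-2LI\preceq\nabla^2f(w)\preceq2C(x)+2LI.$$
Add $\nu I$ and integrate along the segment from $w$ to $w'$ to obtain (i). In general, mollify the $f_i$. This preserves the bounds $G,L$ on $\mathcal B$, and we pass to a convergent subsequence of the matrices $\bar H$.

(ii) By (i), $0\ge\varphi(w)-\varphi(x)\ge-\varepsilon\|u\|+\frac14u^TH_xu$. Since $H_x\succeq\nu I$, all three bounds follow.

(iii) Put $a_i=\nabla f_i(x)$ and $X_i=a_i^Tu$. For $\tau\in[0,1]$, let $\hat\lambda(\tau)$ be the weights belonging to the values $f_i(x)+\tau X_i$, and let $q(\tau)=\sum_i\hat\lambda_i(\tau)a_i$. The map from values to weights is $1/t$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence

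$$\|\lambda(w)-\hat\lambda(1)\|_1\le\frac{L\|u\|^2}{2t},\tag{2.5}$$

and therefore $\|\nabla f(w)-q(1)\|\le2L\|u\|$. Moreover, $q(0)=\nabla f(x)$, $q'(0)=C(x)u$, and

$$\|q''\|=\frac1{t^2}\Big\|\sum_i\hat\lambda_i(a_i-q)(X_i-q^Tu)^2\Big\|\le\frac{2G}{t^2}\operatorname{Var}_{\hat\lambda}(X)\le\frac{4G}t\,u^TC(x)u.$$

By Taylor's formula and (ii), the norm in (iii) is at most $8L\varepsilon/\nu+32G\varepsilon^2/(t\nu)\le\varepsilon/16$.

(iv) Put $\zeta=\varepsilon/\sqrt{\nu t}$. By (ii) and $Lt\le G^2$,

$$\|\hat\lambda'(\tau)\|_1\le\frac1t\sqrt{\operatorname{Var}_{\hat\lambda(\tau)}(X)}\le5\zeta,\qquad L\|u\|\le4\zeta\sqrt{Lt/512}\le\frac{G\zeta}4.$$

Together with (2.5), this gives $\|\lambda(w)-\lambda(x)\|_1\le6\zeta$. The definition of $C$ now yields

$$t\|C(w)-C(x)\|_*\le3G^2\|\lambda(w)-\lambda(x)\|_1+4GL\|u\|\le19G^2\zeta.\qquad\square$$

For positive definite $H$ and $B$, let

$$D(H,B)=\log\det\frac{H+B}2-\frac12\log\det H-\frac12\log\det B.$$

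This function is nonnegative and symmetric, and $D(H^{-1},B^{-1})=D(H,B)$. The matrix determinant lemma gives

$$D(H,B+vv^T)-D(H,B)=\log\big(1+v^T(H+B)^{-1}v\big)-\tfrac12\log\big(1+v^TB^{-1}v\big).\tag{2.6}$$

The gradient of $D$ in $H$ is $(H+B)^{-1}-\frac12H^{-1}$, which lies between $-\frac12H^{-1}$ and $\frac12H^{-1}$. Consequently,

$$|D(A,B)-D(A',B)|\le\frac{\|A-A'\|_*}{2\mu}\qquad\text{if }A,A'\succeq\mu I.\tag{2.7}$$

During the search for $\psi=\psi_k$, we write

$$B=W^{-1},\qquad H=H_x+\mu\Pi_k,\qquad \Psi=4D(H,B)+\log(h^TWh).$$

**Lemma 2.2.** Suppose that $w_k\in S$. Throughout the search, $w\in S$ and $w+s\in\mathcal B$. Every step of type (c) satisfies the Armijo-type inequality

$$\psi(w+s)-\psi(w)\le-\frac\nu2\|s\|^2.\tag{2.8}$$

A trial of type (c) lowers $\Psi$ by at least $c_0=3/512^2$. A trial of type (a) or (b) lowers $\Psi$ by at least $1$, before any reset.

*Proof.* If $w\in S$, then $w+s\in\mathcal B$, because $\|s\|\le2\varepsilon/\nu$. By Lemma 2.1(i), $y=\bar Hs$ for a symmetric matrix $\bar H$ with $\frac12H\preceq\bar H\preceq2H$. Hence

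$$s^THs\le2s^Ty,\qquad y^TH^{-1}y\le2s^Ty.\tag{2.9}$$

Put $a=h^TWh$, so that $s^TBs=-\alpha h^Ts=\alpha^2a$.

*Case (a).* The new matrix $B$ is $B+vv^T$, where $v=y/\sqrt{s^Ty}$. Here $v^TH^{-1}v\le2$ and $v^TWv>256$, and $a$ does not increase. By (2.6), $\Psi$ changes by at most $4\log3-2\log257<-1$.

*Case (b).* The new matrix $W$ is $W+vv^T$, where $v=s/\sqrt{s^Ty}$. Here $v^THv\le2$ and $\chi:=v^TBv>256$, and $a$ is multiplied by $1+\chi$. Apply (2.6) to $D(H^{-1},W)$. It shows that $\Psi$ changes by at most $4\log3-\log(1+\chi)<-1$.

*Case (c).* We have $(s^Ty)^2\le(s^TBs)(y^TWy)\le256(s^TBs)(s^Ty)$. Thus $s^Ty\le256\,s^TBs\le-\frac12h^Ts$. By convexity and (2.9),

$$\psi(w+s)-\psi(w)\le(h+y)^Ts\le-s^Ty\le-\frac\nu2\|s\|^2.$$

Since $\varphi\le\psi$ and $\psi(w_k)=\varphi(w_k)$, the new point lies in $S$. By Lemma 2.1(ii), the decrease in $\psi$ is at most $\varepsilon^2/\nu$. Hence $\|s\|<2\varepsilon/\nu$, which forces $\alpha=1/512$. The new value of $a$ is then

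$$a-1024\,s^Ty+y^TWy\le a-768\,s^Ty\le a-3s^TBs=(1-c_0)a.\qquad\square$$

**Lemma 2.3.** A cycle starts at most $29\sqrt{\mu/\nu}$ searches, each at a point $w_k\in S$ with $\|g_k\|\le2\varepsilon\sqrt{\mu/\nu}$. If these searches terminate, the cycle ends at a point $z\in S$ with $\|\nabla\varphi(z)\|\le\varepsilon/4$.

*Proof.* Lemma 2.2 gives $w_k\in S$ by induction. Put $p_k=-d_k/\|g_k\|^2$. From (2.3), $\theta_k=g_k^Tp_{k-1}$ for $k\ge1$, and

$$p_k=\sum_{j\le k}\omega_jg_j,\qquad \|p_k\|^2=\sum_{j\le k}\frac{1-\theta_j^2}{\|g_j\|^2}=\sum_{j\le k}(1+\theta_j)\omega_j.\tag{2.10}$$

A search starts at index $k$ only if $\|p_k\|<12/\varepsilon$. It ends with
$$h=g_{k+1}+\mu\Pi_k(w_{k+1}-w_k),\qquad\|h\|\le\varepsilon/32.$$
Since $\Pi_kp_k=0$, we get $|\theta_{k+1}|=|h^Tp_k|\le1/2$. If $\|g_{k+1}\|>\varepsilon/4$, then $\psi_k(w_{k+1})\le\psi_k(w_k)$ gives

$$\varphi(w_k)-\varphi(w_{k+1})\ge\frac{\|g_{k+1}-h\|^2}{2\mu}\ge\frac{\|g_{k+1}\|^2}{4\mu}.$$

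Suppose that a search starts at index $k\ge1$. By Lemma 2.1(ii), $\sum_{j=1}^k\|g_j\|^2\le4\mu\varepsilon^2/\nu$, which proves the bound on $\|g_k\|$. By (2.10) and the Cauchy–Schwarz inequality,

$$\frac{144}{\varepsilon^2}>\|p_k\|^2\ge\frac34\sum_{j=1}^k\frac1{\|g_j\|^2}\ge\frac{3\nu k^2}{16\mu\varepsilon^2}.$$

Therefore $k<28\sqrt{\mu/\nu}$.

If the cycle ends in Step 2, the last assertion is immediate. If it ends in Step 3, then $z$ is a convex combination of the $w_j$, so $z\in S$. By (2.10), the same combination of the $g_j$ has norm
$$\frac{\|p_k\|}{\sum_j\omega_j}\le\frac{3}{2\|p_k\|}\le\frac\varepsilon8.$$
By Lemma 2.1(iii), this combination differs from $\nabla\varphi(z)$ by at most $\varepsilon/8$. $\square$

**Lemma 2.4.** Under (A1) and (A2), $f$ does not increase from one cycle to the next, and at most $J=4\nu\Delta/\varepsilon^2+2G/\varepsilon+1$ cycles are started.

*Proof.* Let a cycle lead from $x$ to $z$, and put $u=z-x$. Convexity gives $\nabla\varphi(x)^Tu\le0$. Since $b$ is a positive multiple of $\nabla\varphi(x)$, we have $b^Tu\le0$. From (2.2) and Lemma 2.3,

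$$f(z)\le f(x)-\frac\nu2\|u\|^2,\qquad \|\nabla f(z)\|\le\|\nabla f(x)\|-\frac{3\varepsilon}4+\nu\|u\|.$$

Hence $f+\frac{\varepsilon}{2\nu}\|\nabla f\|$ changes by at most

$$-\frac\nu2\|u\|^2+\frac\varepsilon2\|u\|-\frac{3\varepsilon^2}{8\nu}\le-\frac{\varepsilon^2}{4\nu}.$$

Initially this quantity exceeds $\inf F$ by at most $\Delta+\varepsilon G/(2\nu)$, and it never falls below $\inf F$. $\square$

**Theorem 2.1.** Suppose that (A1) and (A2) hold, $0<t\le t_0$ and $0<\varepsilon<G$. Algorithm 2.1 returns a point $x$ with $\|\nabla\tilde F(x,t)\|\le\varepsilon$ after at most

$$c\,\Big(\frac{\nu\Delta}{\varepsilon^2}+\frac G\varepsilon\Big)\sqrt{\frac\mu\nu}\;\log\frac{2G}\varepsilon\tag{2.11}$$

evaluations of $\nabla\tilde F(\cdot,t)$. It stores $O((G/\varepsilon)^{2/3})$ vectors. In particular, for $\varepsilon\le t$ and fixed $L,G,\Delta$, the number of evaluations is

$$O\big((\varepsilon^{-2}+\varepsilon^{-5/3}t^{-1/2})\log(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$

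independently of $m$ and $n$.

*Proof.* The matrix $W$ is a multiple of $I$ plus at most $M\le21Q$ rank-one terms. This gives the storage bound.

*Bounds on the preconditioner.* By (2.1), $\|H\|\le2Q(\nu+\mu)$. By (2.9), an update (a) increases $\|B\|$ by at most $2\|H\|$, and an update (b) increases $\|W\|$ by at most $2/\nu$. Update (a) does not increase $W$, and update (b) does not increase $B$. Thus at all times

$$\|B\|\le85Q^2(\nu+\mu),\qquad\|W\|\le43Q/\nu.\tag{2.12}$$

Put $A_x=H_x+\mu I$ and $B_0=(\nu+\mu)I$. The difference $A_x-H$ is positive semidefinite, with rank one and norm $\mu$. Hence (2.6), with the two arguments exchanged, and (2.7) give

$$|D(H,B)-D(A_x,B)|\le\tfrac12\log(1+\mu/\nu),\qquad D(A_x,B_0)\le\frac{\operatorname{tr}C(x)}{2\mu}\le\frac Q2.\tag{2.13}$$

In particular, $D(H,B_0)\le Q$. By (2.12), a reset therefore raises $\Psi$ by at most
$$4Q+\log(85Q^2)\le9Q\le M/2.$$

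*One search.* Consider any finite initial part of the run. From each completed search omit the last trial, which is of type (c) and leaves $B$ unchanged. Then $\|h\|>\varepsilon/32$ at every remaining state.

Let $B^{\rm in}$ and $B^{\rm out}$ be the matrices at the beginning and end of one such search. By (2.12) and Lemma 2.3, the initial value of $h^TWh$ is at most $cQ^4$ times its final value. By (2.13), the net decrease of $\Psi$ in this search is at most

$$4\big(D(A_x,B^{\rm in})-D(A_x,B^{\rm out})\big)+c\log(2Q).\tag{2.14}$$

*All searches.* The differences in (2.14) telescope within a cycle. Suppose the cycle ends at $z$. By (2.7), Lemma 2.1(iv) and $G^2\varepsilon t^{-3/2}\le\mu^{3/2}$,

$$D(A_z,B)-D(A_x,B)\le\frac{10G^2\varepsilon}{\mu\sqrt\nu\,t^{3/2}}\le10\sqrt{\mu/\nu}.$$

There are at most $29J\sqrt{\mu/\nu}$ searches. Let $T$ count the retained trials of type (c), and let $U$ count the updates. There are at most $U/M$ resets. Summing (2.14) and using Lemma 2.2, we obtain

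$$c_0T+U-\frac UM\cdot\frac M2\le2Q+cJ\sqrt{\mu/\nu}\,\log(2Q).$$

This bound holds for every initial part of the run, so the algorithm terminates.

Each trial costs one evaluation, and Step 1 costs one more each time it is entered. Since $Q\le G/\varepsilon\le J$, we get (2.11). For $\varepsilon\le t$ we have $\nu\le512(L+G)$ and
$$\sqrt{\nu\mu}\le\nu+\sqrt\nu\,(G^2\varepsilon)^{1/3}t^{-1/2}.$$
Together with (2.1), this proves the last assertion. $\square$

### 2.2. The method for the finite minimax problem

We now reduce $t$ geometrically, with the tolerance $\gamma t$ of (1.3).

**Algorithm 2.2**

*Step 0.* Choose $\gamma>0$ and $\sigma\in(0,1)$. Take $x^0,t_0$ as in (A1) and (A2), and set $j=0$.

*Step 1.* If $\gamma t_j\ge G$, set $x^{j+1}=x^j$. Otherwise obtain $x^{j+1}$ by running Algorithm 2.1 from $x^j$ with $t=t_j$ and $\varepsilon=\gamma t_j$.

*Step 2.* Set $t_{j+1}=\sigma t_j$, increase $j$ by one and go to Step 1.

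**Theorem 2.2.** Suppose that (A1) and (A2) hold. Algorithm 2.2 is well defined, and

$$\|\nabla\tilde F(x^{j+1},t_j)\|\le\gamma t_j\qquad\text{for every }j.$$

The total number of gradient evaluations used to obtain $x^{j+1}$ is $O(t_j^{-13/6}\log(1/t_j))$ as $j\to\infty$. Consequently, the last point $x^{j+1}$ obtained within $N$ evaluations satisfies

$$\|\nabla\tilde F(x^{j+1},t_j)\|=O\big((\log N/N)^{6/13}\big).$$

The constants depend only on $L,G,\Delta,\gamma,\sigma,t_0$. Every accumulation point of $\{x^j\}$ is Clarke stationary for (1.1).

*Proof.* By Lemma 2.4 and monotonicity in $t$, we have $\tilde F(x^j,t_j)\le\tilde F(x^0,t_0)$ for all $j$. Thus Theorem 2.1 applies whenever $\gamma t_j<G$, and the gradient bound is trivial otherwise.

Here $\nu=512(L+G\gamma)$ is constant and $\mu=O(t_j^{-1/3})$. The $j$th call therefore costs $O(t_j^{-13/6}\log(1/t_j))$. Summing the geometric series gives the total. The bound in terms of $N$ follows by inversion, since $t_{j+1}=\sigma t_j$.

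For the last assertion, the identity $\tilde F=\sum_i\lambda_if_i-t\sum_i\lambda_i\log\lambda_i$ gives

$$\sum_i\lambda_i(x)\big(F(x)-f_i(x)\big)\le t\log m.\tag{2.15}$$

Take a subsequence along which $x^{j+1}\to x^*$ and the weights converge to $\lambda^*$. By (2.15), $\lambda^*$ is supported on the indices active at $x^*$. Also $\sum_i\lambda_i^*\nabla f_i(x^*)=0$. Hence $0\in\partial F(x^*)$. $\square$

**Remark 2.1.** Let $m\ge2$ and $t=\varepsilon/\log m\le t_0$. By (2.11) and (2.15), Algorithm 2.1 finds $x$ and convex weights $\lambda$ with
$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad\sum_i\lambda_i(F(x)-f_i(x))\le\varepsilon$$
in $O(\varepsilon^{-13/6}\log m\,\log(1/\varepsilon))$ evaluations.

**Remark 2.2.** The tensor problem [1, (1.5)] has the form (1.2), with components $(\mathcal A^ix^{p-1})_j-\sqrt{x_j^2+t}-b^i_j$ for tensors $\mathcal A^i$ of order $p$. Suppose its level sets stay in a fixed bounded set as $t\to0$. Then $G=O(1)$ and $L=O(t^{-1/2})$. Theorem 2.1 with $t_0=t$ and $\varepsilon=\gamma t$ gives $O(t^{-5/2}\log(1/t))$ evaluations for this problem.

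## 3. A worst-case test problem

We now show that the exponents in Theorem 2.1 cannot be lowered. In this section, a *call* consists of a point $y$ and any parameter $t'>0$. It returns $f_1(y),\dots,f_m(y)$ and $\nabla\tilde F(y,t')$. The output of a method is counted as a call. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.1. The test problem

The problem is a chain whose coordinates are revealed one at a time. The weights $\lambda_i$ can make only a short part of the chain stiff. An extra variable $u$ moves that part along the chain.

Let $\varepsilon\le t\le\varepsilon^{2/3}$, and put $\delta=\Gamma\varepsilon$, where the absolute constant $\Gamma\ge4$ is chosen below. Define

$$K=\lceil\delta^{1/3}t^{-1/2}\rceil,\quad a=\frac\delta{\sqrt K},\quad \eta=\frac\delta K,\quad k=\frac{\sqrt t}\eta,\quad N=\Big\lceil\frac K{\delta^2}\Big\rceil .$$

We have $a/t\le\Gamma\varepsilon^{1/12}$ and $k/K=\sqrt t/\delta\ge\varepsilon^{-1/2}/\Gamma$. Hence, once $\varepsilon$ is small in terms of $\Gamma$,

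$$a\le t,\quad 4K\le k\le N,\quad Na^2\le2,\quad \frac1{kt}\asymp K^2,\quad N\asymp\delta^{-5/3}t^{-1/2}.\tag{3.1}$$

**Example 3.1.** The variables are $x\in\mathbb R^N$ and $u\in\mathbb R$. Put $x_0=a$, $\xi_i=x_i/a$ and $v=u/\eta$. We use the following functions.

- $\Phi(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.
- $\Omega$ is given by $\Omega(-\infty)=0$ and $\Omega'(s)=K^{-1}\max\{1-|s|/K,0\}$. Note that $\sum_{i\in\mathbb Z}\Omega'(v-i)=1$.
- $V$ is given by $V(0)=0$ and $V'(v)=\frac12-\sum_{i\le0}\Omega'(v-i)$.
- $P(x)=\sqrt{1+\|r\|^2}-1$, where $r$ is $x$ minus its projection onto $[0,a]^N$.
- $\pi_0(u),\dots,\pi_{N-1}(u)$ sum to one and are proportional to $\exp\big(-\sqrt{1+(v-i)^2/k^2}\big)$.

Set

$$h(x,u)=a^2V(v)-a^2\sum_{i=1}^N\big(1+\Omega(v-i)\big)\Phi(\xi_i)+P(x).$$

The $m=2N$ components are

$$f_{i,\pm}(x,u)=h(x,u)+t\log\pi_i(u)\pm(x_{i+1}-x_i),\qquad 0\le i<N.$$

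With $Z=\sum_i\pi_i(u)\cosh((x_{i+1}-x_i)/t)$, we have $\tilde F=h+t\log(2Z)$.

**Lemma 3.1.** For small $\varepsilon$, the gradients of the components are bounded and Lipschitz on $\mathbb R^{N+1}$ with absolute constants, and $\tilde F(0,t)-\inf F\lesssim1$. If $x_i=0$ for all $i\ge j$, where $1\le j\le N$, then $\partial_{x_i}\tilde F((x,u),t')=0$ for all $i>j$ and all $t'>0$.

*Proof.* The vector $\nabla P=r/\sqrt{1+\|r\|^2}$ has norm at most $1$ and is $1$-Lipschitz. The function $h-P$ is $C^1$ and piecewise $C^2$. Its $x$-gradient has norm at most $3a\sqrt N$, and its $u$-derivative is at most $\delta$ in absolute value.

Its $xx$-block of second derivatives has norm at most $12$. Since $a/\eta=\sqrt K$, its mixed block has norm at most
$$\tfrac32\sqrt K\Big(\sum_i\Omega'(v-i)^2\Big)^{1/2}\le\tfrac32.$$
Its $uu$-derivative is $\lesssim K\sum_i|\Omega''(v-i)|\lesssim1$. The first two derivatives of $t\log\pi_i$ are bounded by $2\sqrt t$ and $2$. This proves the smoothness claims.

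Next, $V\ge-K/2$ gives $h\ge-5$, and so $F\ge-5-t\log N$. Also $\tilde F(0,t)\le a+t\log2$, and $t\log N\lesssim1$.

Finally, $\partial_{x_i}h=0$ whenever $x_i=0$. If $x_i=x_{i+1}$, then $f_{i,+}$ and $f_{i,-}$ have equal weights for every $t'$, so their linear terms cancel in the gradient. $\square$

**Lemma 3.2.** If $\Gamma$ is a sufficiently large absolute constant and $\varepsilon$ is sufficiently small, then $\|\nabla\tilde F((x,u),t)\|>\varepsilon$ whenever $x_N=0$.

*Proof.* Suppose that $x_N=0$ and $\|\nabla\tilde F\|\le\varepsilon$. Write $x_i'=x_{i+1}-x_i$, and use the same notation for other sequences. Define $\kappa_i>0$ by
$$\kappa_ix_i'=\pi_i\sinh(x_i'/t)/Z,$$
using the limiting value when $x_i'=0$. For any sequence $\vartheta$ with $\vartheta_0=0$,

$$\sum_{i=1}^N\vartheta_i\,\partial_{x_i}\tilde F=\sum_{i=0}^{N-1}\kappa_ix_i'\vartheta_i'-a\sum_{i=1}^N\big(1+\Omega(v-i)\big)\Phi'(\xi_i)\vartheta_i+\nabla P^T\vartheta.\tag{3.2}$$

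*The point is close to the box.* Take $\vartheta=r$, with $r_0=0$. Then $x_i'r_i'\ge0$ and $\Phi'(\xi_i)r_i=0$. Hence $\|\nabla P\|\le\varepsilon$, and so $\|r\|\le2\varepsilon$. It follows that $|x_i'|\le a+4\varepsilon\le5t$, and therefore $\kappa_i\asymp\pi_i/t$.

Let $\bar v$ be the projection of $v$ onto $[0,N-1]$. The definition of $\pi_i$ and (3.1) give

$$\kappa_i\asymp K^2e^{-|i-\bar v|/k}.\tag{3.3}$$

*A local energy bound.* Let $w\ge K$. Let $\chi_i$ equal $1$ for $|i-\bar v|\le w$, vanish for $|i-\bar v|\ge2w$, and be linear in between. Put $y_i=x_i-a$, and take $\vartheta_i=\chi_i^2y_i$ in (3.2). We have

$$x_i'\vartheta_i'=\big((\chi y)_i'\big)^2-y_iy_{i+1}(\chi_i')^2,\qquad \Phi'(\xi_i)(1-\xi_i)\ge0.$$

Since $|y_i|\le a+|r_i|$ and $\varepsilon^2\le wa^2$, the sum of $y_i^2$ over $|i-\bar v|\le2w+1$ is $\lesssim wa^2$. Define

$$E(w)=\sum\kappa_i(x_i')^2+a^2\sum\Phi'(\xi_i)(1-\xi_i),$$

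where the sums run over the edges and indices lying within distance $w$ of $\bar v$. Using $\|\nabla_x\tilde F-\nabla P\|\le2\varepsilon$ and $|\chi_i'|\le1/w$, we obtain

$$E(w)\lesssim\frac{K^2a^2}w+\varepsilon a\sqrt w=\delta^2\Big(\frac Kw+\frac1\Gamma\sqrt{\frac wK}\Big).\tag{3.4}$$

The hidden constant does not depend on $\Gamma$.

*There is no transition near $v$.* Extend $\xi_i$ by $1$ for $i\le0$ and by $0$ for $i\ge N$. We claim that the numbers $\xi_i$ with $|i-v|<K$ are either all below $1/4$ or all above $3/4$.

Suppose that one of them, $\xi_i$, lies in $[1/4,3/4]$. Let $l>i$ be the first index with $\xi_l\notin[1/8,7/8]$, which exists because $\xi_N=0$.

- If $l-i\ge K$, the indices $i,\dots,i+K-1$ contribute $\gtrsim Ka^2=\delta^2$ to $E(4K)$.
- If $l-i<K$, then by (3.3) and the Cauchy–Schwarz inequality, the edges from $i$ to $l$ contribute $\gtrsim K^2a^2/K=\delta^2$.

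A single edge that jumps across $[1/4,3/4]$ also contributes $\gtrsim\delta^2$. Thus $E(4K)\gtrsim\delta^2$ if the claim fails.

Now take $w=RK$ in (3.4), choosing first $R\ge4$ large and then $\Gamma$ large. Since $E(4K)\le E(RK)$, this is a contradiction, and the claim holds.

Because $\Phi(1/4)=5/32$ and $\Phi(3/4)=27/32$, the claim gives

$$|\partial_uh|=\delta\,\Big|\frac12-\sum_{i\in\mathbb Z}\Omega'(v-i)\Phi(\xi_i)\Big|\ge\frac{11}{32}\delta.\tag{3.5}$$

*The remaining term is small.* We have $\sum_i\partial_u\pi_i=0$, $|\partial_u\pi_i|\le2\pi_i/\sqrt t$, and $\cosh z-1\le\frac12z\sinh z$. Therefore

$$|\partial_u(t\log Z)|\le\frac1{\sqrt t}\sum_i\kappa_i(x_i')^2.$$

Put $\ell=k/K=\sqrt t/\delta$, and apply (3.4) with $w=K\ell^{3/2}$. By (3.3) and $|x_i'|\le5t$, the edges not counted in $E(w)$ contribute $\lesssim te^{-\sqrt\ell}$ to the last sum. Hence

$$|\partial_u(t\log Z)|\lesssim\delta\big(\ell^{-1/4}+\ell e^{-\sqrt\ell}\big).$$

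Since $\ell\ge\varepsilon^{-1/2}/\Gamma$, the left side is at most $\delta/32$ for small $\varepsilon$. With (3.5), we get $|\partial_u\tilde F|\ge5\delta/16>\varepsilon$, a contradiction. $\square$

### 3.2. The lower bound

**Theorem 3.1.** There are absolute constants $c_1,c_2,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon\le t\le\varepsilon^{2/3}$. For every deterministic method, there is a problem (1.1) such that:

- $m,n\le c_2\,\varepsilon^{-5/3}t^{-1/2}$;
- (A1) and (A2) hold with $x^0=0$, $t_0=t$ and $G,L,\Delta\le c_2$;
- the points $y$ of the first $c_1\varepsilon^{-5/3}t^{-1/2}$ calls all satisfy $\|\nabla\tilde F(y,t)\|>\varepsilon$.

*Proof.* We use the standard resisting oracle [11, 17]. In dimension $n=2N+1$, fix a unit vector $e_0$. After the method has selected its $j$th point $y^j$, for $j\le N$, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $y^1,\dots,y^j$. Consider Example 3.1 in the coordinates $u=e_0^Ty$ and $x_i=e_i^Ty$.

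At $y^j$ we have $x_i=0$ for all $i\ge j$. By Lemma 3.1, the answer to the $j$th call depends only on $y^j$, the chosen $t'$, and $e_0,\dots,e_j$. The construction is therefore consistent.

Each of the first $N$ points has $x_N=0$. Lemmas 3.1 and 3.2 and (3.1) now give all the assertions. $\square$

In the range of Theorem 3.1, we have $\varepsilon^{-2}\le\varepsilon^{-5/3}t^{-1/2}$. Thus Theorem 2.1 is optimal there up to the factor $\log(1/\varepsilon)$. In particular, for fixed $\gamma\in(0,1]$, any deterministic method needs $\Omega(t^{-13/6})$ calls in the worst case to pass the test (1.3) at a prescribed small $t$.

## 4. Concluding remarks

The convergence theorem of [1] shows that the test (1.3) is eventually passed at every smoothing level. Under (A1) and (A2), Theorem 2.2 attains the same tolerances in $O(t^{-13/6}\log(1/t))$ gradient evaluations. This improves the accelerated bound $O(t^{-5/2})$, and Theorem 3.1 shows that the exponent is the best possible for deterministic methods with this oracle.

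The upper bounds concern Algorithms 2.1 and 2.2, not the unmodified method of [1]. They require known constants and a preconditioner of rank $O(t^{-2/3})$ when $\varepsilon=\gamma t$. The absolute constants are large, and no numerical experiments are reported. The lower bound concerns the smoothed gradient, with $m$ and $n$ growing as $t\to0$. It does not cover randomized methods or the criterion of Remark 2.1 with arbitrary weights. We leave these two cases, and the removal of the logarithm, open.
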